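# The Price of Averaging in Q-learning: Sharp Burn-in and Remainder Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterations averaged Q-learning needs before its asymptotic efficiency takes effect in the synchronous tabular setting. Let $H=(1-\gamma)^{-1}$, let $S$ be the number of states, and put $T_*=H^2\min\{\sqrt S,H\}$. We construct one Markov decision process on which every convex averaging scheme, after $T$ iterations, exceeds the instance-optimal $\ell_\infty$ error by a factor of order $\sqrt{T_*/T}$. This covers all deterministic step sizes, averaging weights, mini-batches and target networks. Variance reduction needs only $\widetilde O(H^2)$ iterations on the same instance, so averaging can lose a full factor of $H$ in burn-in. We also find the smallest relative remainder in the efficient linear expansion. It is $(T_*/T)^{1/4}$ for nonincreasing step sizes and $(T_*/T)^{1/3}$ over all averaging schemes. Tail-averaged Q-learning attains all three bounds up to logarithms. Finally, the linearly rescaled step size loses at most a factor of two in the largest asymptotic variance, and this constant is sharp.

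## 1 INTRODUCTION

Q-learning (Watkins, 1989) estimates the optimal Q-function $Q^*$ of a Markov decision process (MDP) by repeatedly mixing its current estimate with a sampled Bellman update. Averaging the iterates (Ruppert, 1988; Polyak and Juditsky, 1992) makes it statistically efficient. Li et al. (2023) proved this in the synchronous tabular setting under a Lipschitz condition. They showed that the error of the average is a sample mean of the efficient influence function plus a negligible remainder. They also showed that its $\ell_\infty$ norm eventually matches the instance-dependent lower bound of Khamaru et al. (2021b).

How long this takes has remained unclear. For step sizes $t^{-\alpha}$, the nonleading terms of Li et al. (2023) include $H^{3+2/(1-\alpha)}/T$, whereas variance-reduced Q-learning has $H^2/T$. They conjectured that their terms are loose. Khamaru et al. (2021a) found in simulations that averaged temporal difference (TD) learning with common step sizes falls short of the instance-dependent bound. Neither work decides whether the deficit comes from the analysis, the tuning, or averaging itself.

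In this paper, we identify the part that is due to averaging itself. Our lower bound applies to every method that evaluates each sampled Bellman operator once, at a prescribed convex combination of earlier updates. No such method is instance-optimal before order

$$T_*=H^2\min\{\sqrt S,H\}$$

iterations, even if it is tuned to the hard instance. That instance has one action, so maximization bias plays no role.

Conversely, tail-averaged Q-learning attains this threshold. Its nonleading term is governed by the variance of the discounted return and is at most $\widetilde O(H^2/T)$. Beyond the threshold, the best possible remainder has order $T^{-3/4}$ for nonincreasing step sizes. A schedule that decreases and then increases improves this to $T^{-5/6}$, and no averaging scheme does better.

On the technical side, the lower bound treats a scheme as a flow that moves backward in time. Accuracy forces the flow to have large mass and short jumps, and short jumps create variance. The upper bound rests on an inequality for Green functions that controls transition noise coordinate by coordinate.

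**Paper organization.** Section 2 fixes notation. Sections 3 and 4 give the lower and upper bounds. Section 5 treats the linearly rescaled step size, and Section 6 discusses limitations. Related work and complete proofs are in the appendix.

## 2 PRELIMINARIES

**Discounted MDPs.** The MDP has $S$ states, $D$ state-action pairs, bounded random rewards and discount factor $\gamma\in[1/2,1)$. In iteration $t$, a generative model returns a reward and a next state for every pair, independently across pairs and iterations. These form a vector $r_t\in\mathbb R^D$ and a matrix $P_t\in\mathbb R^{D\times S}$ with one-hot rows and mean $P$. With $V_Q(s)=\max_aQ(s,a)$, the empirical Bellman operator and the Q-learning update are

$$\widehat{\mathcal T}_tQ=r_t+\gamma P_tV_Q,\qquad Q_t=(1-\eta_t)Q_{t-1}+\eta_t\widehat{\mathcal T}_tQ_{t-1},\qquad \eta_t\in(0,1].$$

We assume that the optimal policy $\pi^*$ is unique, which implies the Lipschitz condition of Li et al. (2023). Set $\mathrm{gap}=\min_{s,\,a\ne\pi^*(s)}\{V^*(s)-Q^*(s,a)\}$, with $\mathrm{gap}=\infty$ if there is one action. Write $(\Pi^*Q)(s)=Q(s,\pi^*(s))$, $P^*=P\Pi^*$ and $G=I-\gamma P^*$.

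Inequalities between vectors or matrices, and squares of vectors, are entrywise. The symbols $c$, $C$ and $\lesssim$ involve only universal constants.

**Bellman noise.** Let $Z_t=\widehat{\mathcal T}_tQ^*-Q^*$, $\bar Z_T=T^{-1}\sum_{t\le T}Z_t$ and $\sigma^2(x)=\operatorname{Var}Z_t(x)$. Define

$$\nu^2=\max_x\sum_yG^{-1}(x,y)^2\sigma^2(y),\qquad \rho^2=\max_x\sum_yG^{-1}(x,y)\sigma^2(y),\qquad b=\operatorname{ess\,sup}\|Z_t\|_\infty .$$

Thus $\nu^2$ is the largest diagonal entry of the efficient covariance $\mathrm{Var}_Q=\operatorname{Cov}(G^{-1}Z_t)$, and $\nu/\sqrt T$ is the instance-dependent benchmark.

Each row of $G^{-1}$ sums to $H$ and has at most $S+1$ nonzero entries. Also $\sigma(y)\le\nu$ for all $y$. The row sum gives $\rho^2\le H\nu^2$, and Cauchy–Schwarz gives $\rho^2\le\sqrt{S+1}\,\nu^2$. Hence

$$H^2\rho^2\le\sqrt2\,T_*\nu^2. \tag{1}$$

The vector $(I-\gamma^2P^*)^{-1}\sigma^2$ lists the variances of the discounted return (cf. Azar et al., 2013). The matrix $G^{-1}(I-\gamma^2P^*)$ is nonnegative with row sums $1+\gamma$. So $\rho^2$ is within a factor of two of the largest return variance. For rewards in $[0,1]$, we have $\rho,b\le H$.

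We judge an estimator $\widehat Q$ by its error and by its remainder:

$$\mathsf{Err}=\mathbb E\|\widehat Q-Q^*\|_\infty,\qquad \mathsf{Rem}=\mathbb E\|\widehat Q-Q^*-G^{-1}\bar Z_T\|_\infty .$$

These correspond to Theorems 5.1 and 4.2 of Li et al. (2023), respectively.

**Averaging schemes.** We use a stochastic version of the general iteration of Mann (1953).

**Definition 2.1.** An *averaging scheme* consists of deterministic numbers $a_{ts}\ge0$, $1\le s<t\le T$, with $\sum_sa_{ts}\le1$, and a deterministic vector $w\in\mathbb R^T$. It computes

$$Y_t=\widehat{\mathcal T}_t\Big(\sum_{s<t}a_{ts}Y_s\Big),\qquad \widehat Q=\sum_{t=1}^Tw_tY_t .$$

Unused weight is placed on the initial point $Q_0=0$. The scheme is *convex* if $w\ge0$ and $\sum_tw_t\le1$.

Q-learning has $a_{ts}=\eta_s\prod_{j=s+1}^{t-1}(1-\eta_j)$, and any weighted average of its iterates is a convex scheme. So are the variants with mini-batches, restarts, anchoring, or frozen or averaged targets (Lillicrap et al., 2016; Anschel et al., 2017). Signed weights $w$ also allow extrapolation, within one run or across runs on disjoint samples.

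## 3 LOWER BOUND FOR ALL AVERAGING SCHEMES

**The hard instance.** Fix $S\ge4$. Let $n$ be the largest even integer not exceeding $\min\{S-2,H^2\}$, and put $p=\sqrt n/H$. The MDP $\mathcal M$ has one action. Its states are a hub $h$, $n$ *noisy* leaves, and $S-n-1$ *quiet* leaves, one of which is called $q$.

- Every leaf moves to $h$.
- The hub moves to each noisy leaf with probability $p/n$, and to $q$ with probability $1-p$.
- The reward is Bernoulli$(1/2)$ at noisy leaves and exactly $1/2$ elsewhere.

Here $Q^*\equiv H/2$, $b=1/2$ and $1/2\le\nu\le1$; see Appendix B.1.

**Theorem 3.1.** *There is a universal $c>0$ such that the following hold on $\mathcal M$ for all $T\ge H$.*

*(i) Every convex scheme satisfies*
$$\mathsf{Err}\ge c\frac{\nu}{\sqrt T}\Big[1+\Big(\frac{T_*}T\Big)^{1/2}\Big].$$

*(ii) Every averaging scheme satisfies*
$$\min\{\mathsf{Err},\mathsf{Rem}\}\ge c\frac{\nu}{\sqrt T}\Big(\frac{T_*}T\Big)^{1/3}.$$

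*(iii) Every convex combination of Q-learning iterates with $Q_0=0$ and nonincreasing step sizes satisfies*
$$\mathsf{Rem}\ge c\frac{\nu}{\sqrt T}\Big(\frac{T_*}T\Big)^{1/4}.$$

The instance depends on neither $T$ nor the scheme. Since it has one action, the theorem applies equally to TD learning and to entropy-regularized Q-learning. Remark B.1 shows that a warm start does not remove the obstruction.

### 3.1 Proof Sketch

A reward must pass through about $H$ successive updates before its effect on the value is accounted for. With $T$ iterations, each update can therefore average only about $T/H$ samples. The noisy leaves then have variance about $H/T$. The hub samples one leaf at a time, so it sees fresh noise of variance $pH/T$. This noise is amplified by $H$ and averaged over $T$ iterations, which leaves variance $pH^3/T^2\asymp T_*/T^2$. Appendix B makes this rigorous in three steps.

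**Step 1: Exact error formula.** The error contains a bilinear term $\sum_{s<t}B_{ts}Z_s(L_t)$, where $L_t$ is the successor of the hub. The array $B$ is deterministic, and we view it as a flow from time $t$ to time $s$.

**Step 2: Short jumps create variance.** An accurate scheme has flow mass of order $H$. If the total length of the flow is $\lambda=\sum|B_{ts}|(t-s)$, then the normalized error or remainder $\delta$ satisfies $\lambda\delta^2\gtrsim T_*$.

**Step 3: Bound the length.** A conservation identity gives $\lambda\le T$ in (i) and $\lambda\lesssim\delta T$ in (ii). In (iii), a constant fraction of the required mass has length $\lesssim\delta^2T$. These bounds produce the three exponents.

## 4 MATCHING INSTANCE-DEPENDENT UPPER BOUNDS

Let $T\ge2$, $\ell=2\ln(DT)$ and $\omega^2=\nu^2+\rho^2+b^2$. Given $m\ge1$ and $\kappa\in[0,1/2]$, set

$$t_0=\lceil Hm\ell\rceil,\qquad \frac1{\eta_t}=m+\frac\kappa H\min\{(t-t_0)_+,\,T-t\},\qquad \widehat Q=\frac1{T-t_0}\sum_{t=t_0+1}^TQ_t. \tag{2}$$

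For $\kappa=0$ the step size is constant. For $\kappa>0$ it decreases and then returns to its initial value.

**Theorem 4.1.** *Suppose that $m\ge1000\,\ell\,(H+\nu^2/\mathrm{gap}^2+b/\mathrm{gap})$ and $T\ge2t_0$. For any deterministic $Q_0$, the estimator (2) satisfies*

$$\mathsf{Rem}\lesssim\nu\sqrt{\frac\ell T}\Big(\kappa+\sqrt{\frac{t_0}T}\Big)+\frac{\ell\,\omega}T\Big(H\sum_{t=1}^T\eta_t\Big)^{1/2}+\iota_T,\qquad \iota_T:=\frac{\|Q_0-Q^*\|_\infty}{T^2}.$$

**Corollary 4.1.** *(i) If $T\ge4000\,\ell^2H(H+\nu^2/\mathrm{gap}^2+b/\mathrm{gap})$, the constant step size $4H\ell/T$ gives*

$$\mathsf{Err}\lesssim\nu\sqrt{\frac\ell T}+\ell^{3/2}\frac{H(\rho+b)}T+\iota_T .$$

*For the next two parts, let $\nu>0$, let $N\ge H^2\omega^2/\nu^2+H(\nu^2/\mathrm{gap}^2+b/\mathrm{gap})$, and let $T\ge C\ell^4N$.*

*(ii) The choice $m=1000\ell N/H$, $\kappa=(N/T)^{1/3}$ gives*
$$\mathsf{Rem}\lesssim\ell^{3/2}\frac{\nu}{\sqrt T}\Big(\frac NT\Big)^{1/3}+\iota_T.$$

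*(iii) The choice $m=1000\ell\sqrt{NT}/H$, $\kappa=0$ gives*
$$\mathsf{Rem}\lesssim\ell^{3/2}\frac{\nu}{\sqrt T}\Big(\frac NT\Big)^{1/4}+\iota_T.$$

**Sharpness.** Consider all $S$-state MDPs with rewards in $[0,1]$, $\nu\ge\max\{b,1/2\}$ and $\mathrm{gap}\ge\nu/\sqrt H$. This class contains $\mathcal M$, and by (1) the choice $N=6T_*$ is valid throughout it. Theorem 3.1 and Corollary 4.1 therefore determine the best worst-case performance on this class. The table omits logarithmic factors.

| Criterion | Schemes | Range | Optimal value, in units of $\nu/\sqrt T$ |
|---|---|---|---|
| Error | convex | $T\gtrsim H^2$ | $1+(T_*/T)^{1/2}$ |
| Remainder | all averaging schemes | $T\gtrsim T_*$ | $(T_*/T)^{1/3}$ |
| Remainder | averaged Q-learning, nonincreasing steps | $T\gtrsim T_*$ | $(T_*/T)^{1/4}$ |

**Comparison with variance reduction.** For rewards in $[0,1]$, Corollary 4.1(i) has nonleading term $\widetilde O(H^2/T)$, with a step size that uses only $\gamma$, $D$ and $T$. This equals the variance-reduced term quoted by Li et al. (2023). The real difference between the methods is the instance-dependent term $H\rho/T$, which recentering removes. Guarantees of the following kind are known (Wainwright, 2019; Khamaru et al., 2021a,b). We include one in our noise model so that the separation is self-contained.

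**Proposition 4.1.** *If there is one action and $T\ge CH^2\ell^3$, a recentered version of (2) satisfies*
$$\mathsf{Err}\lesssim\frac{\ell\nu}{\sqrt T}+\frac{\ell^2Hb}T+\iota_T.$$

On $\mathcal M$ with $S\asymp H^2$, variance reduction thus reaches the benchmark, up to logarithms, after $\widetilde O(H^2)$ iterations. Every averaging scheme needs $\widetilde\Omega(H^3)$. Many states are necessary for such a separation, since $\rho\lesssim\nu$ when $S$ is bounded. In particular, the deficit seen on the two-state example of Khamaru et al. (2021a) can be removed by tuning, up to logarithms.

**Proof sketch.** Pathwise contraction lets us start at $Q^*$, after which the recursion is linear with high probability. The error $X_t$ generates transition noise with variance at most $P^*X_t^2$. Bounding this by $\|X_t\|_\infty^2$ would give the threshold $H^3$ for every $S$. Instead, we construct an entrywise envelope for $X_t^2$ and show that one round of noise feedback costs only a factor of $H$ in a suitable norm (Lemma C.1). The final increase of the step size lets the last samples receive nearly their full weight (Lemma C.2).

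## 5 THE LINEARLY RESCALED STEP SIZE

Li et al. (2023) also asked whether the step size $1/(1+(1-\gamma)t)$ matches the instance-dependent bound. Asymptotically it does, with a constant loss that cannot be improved.

**Proposition 5.1.** *Let the rewards lie in $[0,1]$, $Q_0\in[0,H]^D$, $\eta_t=1/(1+(1-\gamma)t)$ and $\bar Q_T=T^{-1}\sum_{t=1}^TQ_t$. Put $\Omega=(H-1)(I-P^*)$. Then $\sqrt T(\bar Q_T-Q^*)$ converges in distribution to $\mathcal N(0,\Sigma)$, where*

$$\Sigma=\mathrm{Var}_Q+\int_0^\infty e^{-y}\,e^{-y\Omega}\,\mathrm{Var}_Q\,e^{-y\Omega^\top}dy .$$

*Moreover, $\max_x\Sigma(x,x)\le2\nu^2$, with equality when $D=1$, and*
$$\lim_{T\to\infty}\sqrt T\,\mathbb E\|\bar Q_T-Q^*\|_\infty\le2\nu\sqrt{\ln(2D)}.$$

## 6 DISCUSSION

Averaging and variance reduction have the same asymptotic efficiency but different burn-in costs. The cost of averaging is $H^2\min\{\sqrt S,H\}$ up to logarithms, and no choice of step sizes or weights lowers it.

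Some questions remain. We have not optimized the logarithms or shown that the gap-dependent conditions in Section 4 are necessary. The schedule (2) uses $T$, and the optimal remainder also uses a bound $N$. The lower bound does not cover data-dependent or state-dependent weights, negative coefficients inside the recursion, or repeated evaluation of the same sample. Variance reduction uses the last two of these.

## A RELATED WORK

**Finite-sample analysis of averaging.** The closest works are Li et al. (2023) and Khamaru et al. (2021a), discussed above. Mou et al. (2020) showed that multiplicative noise adds a step-size-dependent term to the covariance of constant-step averages. Our instance amplifies this effect. The upper bounds of Durmus et al. (2022) and Samsonov et al. (2024) display the resulting tradeoff and give a second-order term $T^{-3/4}$ after tuning. To our knowledge, the threshold $T_*$, the exponent $5/6$, and their optimality over all averaging schemes are new.

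**Lower bounds for Q-learning.** Li et al. (2024) proved that the last iterate, with constant or rescaled linear step sizes, needs $\widetilde\Omega(H^4/\varepsilon^2)$ iterations. Their mechanism is maximization bias, and they show that TD learning is minimax optimal. Theorem 3.1 concerns instance optimality and already holds for TD learning. Liu (2026) and Butyrin et al. (2026) give sharp Gaussian approximation rates for fixed instances and polynomial step sizes. They measure distances between distributions, which can be smaller than the remainder studied here.

**Mann iterations.** Probabilistic readings of Mann coefficients appear in Cominetti et al. (2014). Bravo and Contreras (2024) prove a lower bound covering averaged iterations for general nonexpansive maps. Their bound concerns worst-case fixed-point residuals under a general stochastic oracle.

## B PROOF OF THEOREM 3.1

We use the Khintchine inequality (Szarek, 1976). For independent uniform signs $\epsilon_i$ and real $c_i$,

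$$\mathbb E\Big|c_0+\sum_{i\ge1}c_i\epsilon_i\Big|\ge\Big(\frac12\sum_{i\ge1}c_i^2\Big)^{1/2}. \tag{3}$$

The case $c_0\ne0$ follows from the case $c_0=0$ by symmetry and convexity.

Fix $\theta\in\{0,1\}$ and set

$$\mathcal E=\widehat Q-Q^*-\theta G^{-1}\bar Z_T,\qquad\delta=\sqrt T\,\mathbb E\|\mathcal E\|_\infty .$$

Thus $\theta=0$ gives the error and $\theta=1$ gives the remainder.

### B.1 Exact Error Formula

On $\mathcal M$, the variables $2Z_s(l)$ at noisy leaves $l$ are independent uniform signs, and $Z_s$ vanishes elsewhere. These signs are independent of the hub's successors $L_1,\dots,L_T$. For a noisy leaf $l$ and any leaf $x$,

$$G^{-1}(h,l)=\frac{\gamma}{1-\gamma^2}\frac pn,\qquad G^{-1}(x,l)=\mathbf 1\{x=l\}+\frac{\gamma^2}{1-\gamma^2}\frac pn. \tag{4}$$

Both terms containing $p/n$ are at most $1/(2\sqrt n)$. Hence $1/2\le\nu\le1$, and it suffices to bound $\delta$ from below. Also $n\ge\min\{S,H^2\}/4$, so

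$$pH^3\ge T_*/2. \tag{5}$$

Let $\mathbf a=(a_{ts})$ be the strictly lower triangular coefficient matrix. Define

$$U^\top=w^\top(I-\gamma\mathbf a)^{-1},\qquad B_{ts}=\gamma U_ta_{ts},\qquad\beta_t=\Big(\sum_sB_{ts}^2\Big)^{1/2}.$$

Then $\sum_tB_{ts}=U_s-w_s$.

All leaves have the same successor, so $Y_t(x)=Y_t(q)+Z_t(x)$ for every leaf $x$. Consequently, $y_t=Y_t(h)+Y_t(q)$ satisfies

$$y_t=1+\gamma\sum_sa_{ts}y_s+\gamma\sum_sa_{ts}Z_s(L_t).$$

Solving this triangular system and using (4) gives

$$\mathcal E(l)-\mathcal E(q)=\sum_s\Big(w_s-\frac\theta T\Big)Z_s(l), \tag{6}$$

$$F:=\mathcal E(h)+\mathcal E(q)=\sum_tU_t-H+\sum_{s<t}B_{ts}Z_s(L_t)-\theta\frac{(H-1)p}{nT}\sum_{s,l}Z_s(l). \tag{7}$$

**Lemma B.1.** *For $T\ge H$,*

$$\Big|\sum_tU_t-H\Big|\le2\delta,\qquad \Big\|w-\frac\theta T\mathbf 1\Big\|_2\le\frac{6\delta}{\sqrt T},\qquad \Big\|\frac UH-\frac\theta T\mathbf 1\Big\|_2\le\frac{9\delta}{\sqrt T},\qquad \sum_t\beta_t\le\frac{16\delta}{\sqrt p}.$$

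*Proof.* Both (6) and (7) have expected absolute value at most $2\delta/\sqrt T$. Taking the mean of (7) gives the first bound. Applying (3) to (6) gives the second.

The conditional mean of $F$ given all rewards is a constant plus

$$\frac pn\sum_{s,l}\Big(U_s-w_s-\theta\frac{H-1}T\Big)Z_s(l).$$

Since $p/\sqrt n=1/H$, Jensen's inequality and (3) yield

$$\Big\|U-w-\theta\frac{H-1}T\mathbf 1\Big\|_2\le\frac{6H\delta}{\sqrt T}.$$

Adding the second bound and dividing by $H\ge2$ gives the third.

For the last bound, split the noisy leaves into fixed pairs. Let $I_t=\mathbf 1\{L_t\ne q\}$. When $I_t=1$, let $(l_t,l_t')$ be the pair containing $L_t$, in a fixed order, and put

$$\xi_t=\frac12\sum_sB_{ts}\big(Z_s(l_t)-Z_s(l'_t)\big).$$

Put $\xi_t=0$ otherwise. Conditionally on the rewards, the indicators and the selected pairs, $F$ is a constant plus $\sum_t\epsilon_t\xi_t$ with independent uniform signs. Hence $\mathbb E|F|\ge\mathbb E\|\xi\|_2/\sqrt2$.

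Now condition only on the indicators and the selected pairs. By (3), the conditional mean of $|\xi_t|$ is at least $I_t\beta_t/4$. With the convention $0/0=0$, Jensen and Cauchy–Schwarz give

$$\mathbb E\|\xi\|_2\ge\frac14\mathbb E\Big(\sum_tI_t\beta_t^2\Big)^{1/2}\ge\frac14\sum_t\beta_t\,\mathbb E\frac{I_t}{(\sum_jI_j)^{1/2}}\ge\frac{p}{4\sqrt{1+pT}}\sum_t\beta_t .$$

The last step conditions on $I_t=1$ and uses Jensen again. Since $pT\ge1$, we obtain $2\delta/\sqrt T\ge\frac18\sqrt{p/T}\sum_t\beta_t$. ∎

### B.2 Mass and Length of the Flow

For a set $J$ of row indices, define

$$\alpha_J=\sum_{t\in J}\sum_s|B_{ts}|,\qquad\lambda_J=\sum_{t\in J}\sum_s|B_{ts}|(t-s).$$

We omit the subscript when $J=\{1,\dots,T\}$.

**Lemma B.2.** *If $\alpha_J\ge H/16$, then $\lambda_J\delta^2\gtrsim T_*$.*

*Proof.* For $z>0$, each row has at most $z$ entries with $1\le t-s\le z$. Use Cauchy–Schwarz on these entries and Markov's inequality on the rest:

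$$\alpha_J\le\sqrt z\sum_t\beta_t+\lambda_J/z.$$

Taking $z=2\lambda_J/\alpha_J$ gives $\alpha_J^3\le8\lambda_J(\sum_t\beta_t)^2\le2^{11}\lambda_J\delta^2/p$. Now apply (5). ∎

For $\varphi\in\mathbb R^T$, write $e_t(\varphi)=\varphi_t-\sum_sa_{ts}\varphi_s$. The relation $w^\top=U^\top(I-\gamma\mathbf a)$ gives the conservation identity

$$\gamma\sum_tU_t\,e_t(\varphi)=\sum_t\varphi_t\Big(w_t-\frac{U_t}H\Big). \tag{8}$$

Let $d_t$ denote $e_t(\varphi)$ for $\varphi_t=t$. Then $d_t\ge\sum_sa_{ts}(t-s)\ge0$, so

$$\lambda_J\le\gamma\sum_{t\in J}|U_t|\,d_t. \tag{9}$$

Write $U[v]$ for the vector $U$ obtained with output weights $v$. The map $v\mapsto U[v]$ is linear and preserves nonnegativity. By (8),

$$\gamma\sum_tU_t[v]\,d_t\le T\|v\|_1\qquad\text{for }v\ge0. \tag{10}$$

### B.3 Proof of the Three Bounds

We may assume $\delta\le H/32$. Otherwise all the bounds follow from $T_*/T\le H^2$. Lemma B.1 gives $\sum_sw_s\le1+6\delta$, and therefore

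$$\alpha\ge\sum_s(U_s-w_s)\ge H-1-8\delta\ge H/4. \tag{11}$$

**Part (i).** For a convex scheme, (9) and (10) give $\lambda\le T$. By Lemma B.2,

$$\delta^2T\gtrsim T_*\qquad\text{for both }\theta=0\text{ and }\theta=1. \tag{12}$$

For $\theta=0$, Lemma B.1 also gives $H-2\delta\le\sum_tU_t\le H\sum_tw_t\le6H\delta$. Hence $\delta\ge1/7$, which completes (i).

**Part (ii).** Let $w^-$ be the negative part of $w$. Lemma B.1 gives $\|w^-\|_1\le6\delta$ and $\|w-U/H\|_1\le15\delta$. Since $|U|\le U+2U[w^-]$, equations (8)–(10) imply

$$\lambda\le T\|w-U/H\|_1+2T\|w^-\|_1\le27\,\delta T .$$

Lemma B.2 now yields $\delta^3\gtrsim T_*/T$ for both values of $\theta$.

**Part (iii).** Here $\theta=1$ and the scheme is convex, so $U\ge0$ and $\sum_tU_t\le H$. Put $k=\lceil180000\,\delta^2T\rceil$. By (12), $k\lesssim\delta^2T$.

If $k>T/16$, then $\delta\gtrsim1$. Together with (12), this gives $\delta^4\gtrsim T_*/T$. So assume $k\le T/16$ and let $\tau=T-2k$. Lemma B.1 and Cauchy–Schwarz give

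$$\sum_{t>\tau}\Big(\Big|w_t-\frac1T\Big|+\Big|\frac{U_t}H-\frac1T\Big|\Big)\le\frac{15\,\delta\sqrt{2k}}{\sqrt T}\le\frac k{20T}. \tag{13}$$

For Q-learning coefficients, $e_1(\varphi)=\varphi_1$ and

$$e_{t+1}(\varphi)=\varphi_{t+1}-\varphi_t+(1-\eta_t)e_t(\varphi). \tag{14}$$

Take $\varphi_t=(t-\tau)_+$. Then every $e_t(\varphi)$ is nonnegative. Since $\eta_j\le\eta_\tau$ for $j\ge\tau$, each $t>T-k$ satisfies

$$e_t(\varphi)\ge\sum_{i=0}^{k-1}(1-\eta_\tau)^i\ge\frac12\min\{k,1/\eta_\tau\}.$$

By (13), $\sum_{t>T-k}U_t\ge Hk/(2T)$, and the right side of (8) is at most $k^2/(10T)$. Since $\gamma\ge1/2$,

$$\frac{Hk}{8T}\min\{k,1/\eta_\tau\}\le\frac{k^2}{10T}.$$

This forces $1/\eta_\tau\le k/H$.

All earlier step sizes are at least $\eta_\tau$. So (14) with $\varphi_t=t$ gives $d_t\le1/\eta_\tau\le k/H$ for $t\le\tau$. For $J=\{1,\dots,\tau\}$, equation (9) then gives $\lambda_J\le k$. Finally, (11) and (13) give

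$$\alpha_J\ge\frac H4-\sum_{t>\tau}U_t\ge\frac H4-\frac{3kH}T\ge\frac H{16}.$$

Lemma B.2 yields $T_*\lesssim k\delta^2\lesssim\delta^4T$. ∎

**Remark B.1 (Warm starts).** Suppose a convex scheme places its unused weight on $Q_0=Q^*-\varepsilon_0\mathbf 1$. The only change in (7) is that the constant term becomes $(2\varepsilon_0/H)(\sum_tU_t-H)$. Either $\mathsf{Err}\ge|\varepsilon_0|/4$, or $\sum_tU_t\ge3H/4$ and hence $\alpha\ge H/4$. In the second case (12) still holds. Thus $\mathsf{Err}\gtrsim\min\{|\varepsilon_0|,\sqrt{T_*}/T\}$.

## C PROOF OF THEOREM 4.1

We use the following consequence of Freedman (1975). Suppose scalar martingale differences are bounded by $R$ and their conditional variances sum to at most $V$, almost surely. Then, with probability at least $1-2e^{-\ell}$, their sum has absolute value at most $\sqrt{2V\ell}+R\ell$.

### C.1 A Green Function Inequality

Define the substochastic matrix $\widetilde P=\gamma P^*/(1-\frac1{2H})$, and set

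$$\Gamma=\sum_{k\ge0}\widetilde P^k,\qquad\Psi(x,y)=\sup_{k\ge0}\widetilde P^k(x,y),\qquad K(x,y)=\Psi(x,y)\Gamma(x,y).$$

The rows of $\Gamma$ sum to $2H-1$, and $\Psi\le\min\{1,\Gamma\}$. For $f\ge0$, let

$$\|f\|_\Gamma=\max_x\sum_y\Gamma(x,y)f(y)+\max_x\sum_y\Gamma(x,y)^2f(y).$$

This functional is monotone, subadditive and positively homogeneous.

The matrix $\Gamma G=I+\Gamma(\widetilde P-\gamma P^*)$ is nonnegative with row sums at most $2$. Hence $\|\Gamma\sigma^2\|_\infty\le2\rho^2$, and each coordinate of $\Gamma Z_t=(\Gamma G)G^{-1}Z_t$ has standard deviation at most $2\nu$. Consequently,

$$\|K\sigma^2\|_\infty\le4\nu^2,\qquad\|\sigma^2\|_\Gamma\le2\rho^2+4\nu^2,\qquad\|\mathbf 1\|_\Gamma\le5H^2. \tag{15}$$

**Lemma C.1.** *For every $f\ge0$, $\|\widetilde PKf\|_\Gamma\le6H\|f\|_\Gamma$.*

*Proof.* We first show that

$$(\widetilde PK)(x,y)\le\frac{\Gamma(x,y)+2\Gamma(x,y)^2}{\Gamma(x,x)}. \tag{16}$$

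For $y=x$, this follows from $\widetilde PK\le\widetilde P\Gamma\le\Gamma$.

Let $y\ne x$, and consider the killed Markov chain with kernel $\widetilde P$. Let $g(z)$ be the expected number of visits to $y$ from $z$ before hitting $x$, with $g(x)=0$. Let $\bar g=\sum_z\widetilde P(x,z)g(z)$.

Splitting a path at its last visit to $x$ gives $\widetilde P^k(x,y)=\sum_{j<k}\widetilde P^j(x,x)\,\bar g_{k-j}$. Here $\bar g_i$ is the probability of moving from $x$ to $y$ in $i$ steps without returning to $x$, so $\sum_i\bar g_i=\bar g$. Therefore

$$\Gamma(x,y)=\Gamma(x,x)\,\bar g,\qquad\Psi(x,y)\le\bar g.$$

Splitting instead at the first visit to $x$ gives

$$\Gamma(z,y)\le g(z)+\Gamma(x,y),\qquad\Psi(z,y)\le g(z)+\bar g.$$

Since $\Psi\le1$, it follows that $K(z,y)\le g(z)+\Gamma(x,y)(g(z)+\bar g)$. Summing against $\widetilde P(x,z)$ proves (16).

The strong Markov property gives $\Gamma(i,x)\le\Gamma(x,x)$ and $\Gamma(i,x)\Gamma(x,y)\le\Gamma(x,x)\Gamma(i,y)$. Combining these with (16),

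$$\sum_x\Gamma(i,x)^2(\widetilde PKf)(x)\le\sum_x\Gamma(i,x)\sum_y\big[\Gamma(i,y)+2\Gamma(x,y)^2\big]f(y)\le4H\|f\|_\Gamma .$$

Also $\|\Gamma\widetilde PKf\|_\infty\le\|\Gamma\Gamma f\|_\infty\le2H\|f\|_\Gamma$. Adding the two bounds completes the proof. ∎

### C.2 Properties of the Step Sizes

Following Polyak and Juditsky (1992) and Li et al. (2023), define

$$\Phi_{s,t}=\prod_{j=s+1}^t(I-\eta_jG),\qquad A_s=\eta_s\sum_{t=s}^T\Phi_{s,t}.$$

These matrices commute with $G$. Each $\Phi_{s,t}$ is a convex combination of powers of $\gamma P^*$, so $0\le\Phi_{s,t}\le\Psi$. Set $\eta_0=1/m$.

**Lemma C.2.** *The schedule (2) satisfies:*

*(a) $\eta_s\|\Phi_{s,t}\|_\infty\le\eta_t$ for $s\le t$.*

*(b) $\sum_{s=1}^t\eta_s^2\Phi_{s,t}\le2\eta_t\Gamma$ and $0\le A_s\le2\Gamma$.*

*(c) $\|GA_s-I\|_\infty\le2\kappa+\varepsilon_s$, where $0\le\varepsilon_s\le1$ and $\sum_s\varepsilon_s\le Hm$.*

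*Proof.* Write $m_t=1/\eta_t$. Since $|m_t-m_{t-1}|\le\kappa/H\le1/(2H)$,

$$\eta_{t-1}\Big(1-\frac{\eta_t}{2H}\Big)\le\eta_t. \tag{17}$$

Together with $\|I-\eta_tG\|_\infty=1-\eta_t/H$, this proves (a).

For (b), let $W=(G-\frac1{2H}I)^{-1}=(1-\frac1{2H})^{-1}\Gamma$. Then $I\le W\le2\Gamma$ and

$$0\le(I-\eta_tG)W=\Big(1-\frac{\eta_t}{2H}\Big)W-\eta_tI.$$

By (17), $\eta_{t-1}(I-\eta_tG)W+\eta_t^2I\le\eta_tW$. Forward induction gives $\sum_{s\le t}\eta_s^2\Phi_{s,t}\le\eta_tW$. Next, $A_T=\eta_TI\le W$ and

$$A_{t-1}=\eta_{t-1}I+\frac{\eta_{t-1}}{\eta_t}(I-\eta_tG)A_t.$$

Backward induction with (17) gives $A_t\le W$.

For (c), put $E_t=m_t(GA_t-I)$. The last recursion becomes

$$E_{t-1}=(I-\eta_tG)E_t+(m_t-m_{t-1})I,\qquad E_T=-m(I-\eta_TG).$$

Because $\kappa\le1/2$,

$$\Big(1-\frac{\eta_t}H\Big)2\kappa m_t+\frac\kappa H=2\kappa m_t-\frac\kappa H\le2\kappa m_{t-1}.$$

Backward induction gives $\|E_t\|_\infty\le2\kappa m_t+m\prod_{j=t+1}^T(1-\eta_j/H)$. So (c) holds with $\varepsilon_t=m\eta_t\prod_{j=t+1}^T(1-\eta_j/H)$, whose sum telescopes to at most $Hm$. ∎

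### C.3 An Entrywise Envelope

Define the linear process $X_0=0$ and

$$X_t=(I-\eta_tG)X_{t-1}+\eta_t(Z_t+M_t),\qquad M_t=\gamma(P_t-P)\Pi^*X_{t-1}.$$

Given the past, the coordinates of $Z_t+M_t$ are independent and centered, and the same holds for $M_t$. The conditional variances of $M_t$ are at most $\widetilde PX_{t-1}^2$, and $\|M_t\|_\infty\le2\|X_{t-1}\|_\infty$.

**Lemma C.3.** *There is a deterministic vector $u\ge0$ with*

$$\|u\|_\infty/m\le\min\{\omega^2,\mathrm{gap}^2/4\},\qquad\|\widetilde Pu\|_\Gamma\lesssim\ell H\omega^2,$$

*such that, with probability at least $1-2/T$, $X_t^2\le\eta_tu$ for all $t\le T$.*

*Proof.* Consider the equation

$$u=16\ell K\Big(\sigma^2+\frac{\widetilde Pu}m\Big)+\Big(\frac{4\ell^2b^2}m+\frac{16\ell^2\|u\|_\infty}{m^2}\Big)\mathbf 1. \tag{18}$$

Its right side maps the nonnegative orthant to itself. Its Lipschitz constant in $\ell_\infty$ is at most $32\ell H/m+16\ell^2/m^2\le1/2$. So a solution exists, and (15) gives

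$$\|u\|_\infty\le128\,\ell\nu^2+8\ell^2b^2/m.$$

The assumption on $m$ now gives the first stated bound.

Apply $\widetilde P$ to (18) and use Lemma C.1 and (15):

$$\|\widetilde Pu\|_\Gamma\le96\,\ell H\Big(\|\sigma^2\|_\Gamma+\frac{\|\widetilde Pu\|_\Gamma}m\Big)+\frac{100H^2\ell^2\omega^2}m .$$

Since $m\ge1000H\ell$, rearranging gives the second bound.

Let $\chi_s$ be the indicator that $X_{s-1}^2\le\eta_{s-1}u$, and define

$$\widetilde X_t=\sum_{s=1}^t\eta_s\Phi_{s,t}\,\chi_s(Z_s+M_s).$$

Fix $t$ and a coordinate $x$. By Lemma C.2(a), the martingale differences in this sum are bounded by

$$R=\eta_t\big(b+2\sqrt{\|u\|_\infty/m}\big).$$

By Lemma C.2(b) and $\Phi_{s,t}\le\Psi$, we have $\sum_s\eta_s^2\Phi_{s,t}(x,y)^2\le2\eta_tK(x,y)$. So the conditional variances sum to at most

$$V=4\eta_t\big[K(\sigma^2+\widetilde Pu/m)\big](x).$$

Equation (18) gives $(\sqrt{2V\ell}+R\ell)^2\le4V\ell+2R^2\ell^2\le\eta_tu(x)$. By Freedman's inequality and a union bound, $\widetilde X_t^2\le\eta_tu$ for all $t$ with probability at least $1-2DTe^{-\ell}\ge1-2/T$. On this event, induction shows that $\chi_t=1$ and $X_t=\widetilde X_t$ for every $t$. ∎

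### C.4 Completing the Proof

**Reduction to the linear process.** Let $Q_t^\circ$ be Q-learning started at $Q^*$ with the same samples. Each $\widehat{\mathcal T}_t$ is a $\gamma$-contraction in $\ell_\infty$. Hence $\|Q_t^\circ-Q^*\|_\infty\le Hb$ for all $t$, and

$$\|Q_t-Q_t^\circ\|_\infty\le e^{-t_0/(Hm)}\|Q_0-Q^*\|_\infty\le\iota_T\qquad\text{for }t\ge t_0.$$

It therefore suffices to treat $Q_t^\circ$. Its remainder is always at most $2Hb$, so events of probability $O(1/T)$ contribute $O(Hb/T)$.

On the event of Lemma C.3, $\|X_t\|_\infty\le\mathrm{gap}/2$, so $\pi^*$ is greedy for $Q^*+X_t$. By induction, $Q_t^\circ=Q^*+X_t$. On this event the remainder equals

$$\sum_{s=1}^TJ_sG^{-1}Z_s+\frac1{T-t_0}\sum_{s=1}^T\bar A_s\,\chi_sM_s, \tag{19}$$

where

$$\bar A_s=\eta_s\sum_{t=\max\{s,t_0+1\}}^T\Phi_{s,t},\qquad J_s=\frac{G\bar A_s}{T-t_0}-\frac IT .$$

**The additive term.** For $s>t_0$ we have $\bar A_s=A_s$. For $s\le t_0$ we have $\bar A_s=(\eta_s/\eta_{t_0+1})\Phi_{s,t_0+1}A_{t_0+1}$. Lemma C.2(a,c) thus gives $\|J_s\|_\infty\lesssim1/T$ for all $s$, and $\|J_s\|_\infty\lesssim(\kappa+\varepsilon_s+t_0/T)/T$ for $s>t_0$. Therefore

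$$\sum_s\|J_s\|_\infty^2\lesssim\frac{\kappa^2+t_0/T}T.$$

Each coordinate of $J_sG^{-1}Z_s$ has standard deviation at most $\nu\|J_s\|_\infty$ and absolute value at most $Hb\|J_s\|_\infty$. With probability at least $1-2De^{-\ell}$, the first sum in (19) therefore has norm

$$\lesssim\nu\sqrt{\ell/T}\,\big(\kappa+\sqrt{t_0/T}\big)+\ell Hb/T.$$

**The multiplicative term.** We have $0\le\bar A_s\le A_s\le2\Gamma$ and $\eta_0=\eta_T$. In each coordinate, the second term in (19) has increments $\lesssim H\omega/T$ and total conditional variance

$$\lesssim\frac{\|\widetilde Pu\|_\Gamma}{T^2}\sum_{t=1}^T\eta_t\lesssim\frac{\ell H\omega^2}{T^2}\sum_{t=1}^T\eta_t .$$

With probability at least $1-2De^{-\ell}$, its norm is

$$\lesssim\frac{\ell\omega}T\Big(H\sum_t\eta_t\Big)^{1/2}+\frac{\ell H\omega}T.$$

Finally, $\sum_t\eta_t\ge t_0/m\ge H$. So the first term of this bound absorbs all terms of order $\ell H\omega/T$, and the theorem follows. ∎

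### C.5 Proof of Corollary 4.1

For (i), take $m=T/(4H\ell)$ and $\kappa=0$. Then $t_0=\lceil T/4\rceil$ and $\sum_t\eta_t=4H\ell$. Freedman's inequality gives

$$\mathbb E\|G^{-1}\bar Z_T\|_\infty\lesssim\nu\sqrt{\ell/T}+\ell Hb/T. \tag{20}$$

Add this to Theorem 4.1. Since $T\ge H^2\ell^2$, the term $\ell^{3/2}H\nu/T$ is at most $\nu\sqrt{\ell/T}$.

In (ii) and (iii), $Hm\ge1000\ell N$ gives the condition on $m$. The bound $T\ge C\ell^4N$ gives $T\ge2t_0$ and $\kappa\le1/2$. Also $H\omega\le\nu\sqrt N$.

In (ii), $t_0\lesssim\ell^2N$ and

$$\sum_t\eta_t\le\frac{t_0}m+2\sum_{j=0}^T\frac1{m+\kappa j/H}\lesssim\frac{H\ell}\kappa.$$

Apart from $\iota_T$, the theorem's bound is then $\lesssim\ell^{3/2}\nu T^{-1/2}\big(\kappa+\sqrt{N/(\kappa T)}\big)$. Both terms in the last factor equal $(N/T)^{1/3}$.

In (iii), substitute $t_0\lesssim\ell^2\sqrt{NT}$ and $\sum_t\eta_t=T/m\le H\sqrt{T/N}$. ∎

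## D PROOF OF PROPOSITION 4.1

We use the standard recentering argument. Run $k=\lceil2\log_2T\rceil$ epochs, each with two fresh batches of size $n'=\lfloor T/(2k)\rfloor$. By taking $C$ large, we can make $n'/(H^2\ell^2)$ exceed any given constant.

Condition on the estimate $Q$ at the start of an epoch, and let $e=\|Q-Q^*\|_\infty$. Let $g$ be the average of $\widehat{\mathcal T}_tQ-Q$ over the first batch, and put $\Theta=G^{-1}g$. With bars denoting batch averages,

$$Q+\Theta-Q^*=G^{-1}\bar Z+\gamma G^{-1}(\bar P-P)(Q-Q^*).$$

By (20) and Hoeffding's inequality, this has expected norm at most $\varepsilon+e/8$, where $\varepsilon\lesssim\nu\sqrt{\ell/n'}+\ell Hb/n'$.

On the second batch, run the method of Corollary 4.1(i) from zero with the operators

$$x\mapsto g+\widehat{\mathcal T}_t(Q+x)-\widehat{\mathcal T}_tQ=g+\gamma P_tx.$$

Given the first batch, these are the empirical Bellman operators of an MDP with deterministic reward $g$ and value $\Theta$. Its noise parameters satisfy $b'\le2\|\Theta\|_\infty$, $\nu'\le Hb'$ and $\rho'\le\sqrt Hb'$. So the output $\widehat\Theta$ has conditional expected error at most $\|\Theta\|_\infty/8$.

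Replace $Q$ by $Q+\widehat\Theta$. Since $\|\Theta\|_\infty\le e+\|Q+\Theta-Q^*\|_\infty$, the new expected error is at most $e/2+2\varepsilon$. After $k\lesssim\ell$ epochs it is at most $4\varepsilon+\iota_T$. ∎

## E PROOF OF PROPOSITION 5.1

In this section, $O(\cdot)$ may depend on the MDP. Let $\Delta_t=Q_t-Q^*$. For this step size and rewards in $[0,1]$, Theorem E.4 of Li et al. (2023) gives $\mathbb E\|\Delta_t\|_\infty^2=O(\ln(et)/t)$. We have

$$\Delta_t=(I-\eta_tG)\Delta_{t-1}+\eta_t(Z_t+M_t'+\zeta_t),$$

where

$$M_t'=\gamma(P_t-P)(V_{Q_{t-1}}-V^*),\qquad\zeta_t=\gamma P(V_{Q_{t-1}}-\Pi^*Q_{t-1}).$$

Both have norm at most $2\|\Delta_{t-1}\|_\infty$, and $M_t'$ is a martingale difference. The term $\zeta_t$ vanishes when $\|\Delta_{t-1}\|_\infty\le\mathrm{gap}/2$. Hence $\|\zeta_t\|_\infty\le4\|\Delta_{t-1}\|_\infty^2/\mathrm{gap}$.

For $\eta_t=H/(H+t)$, we have $\|\Phi_{s,t}\|_\infty=(H+s)/(H+t)$ and $\|A_s\|_\infty\le H\ln(eT/s)$. Sum the recursion, using orthogonality for the $M_t'$ and the triangle inequality for the $\zeta_t$ and for $\Delta_0$. This gives

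$$\mathbb E\Big\|\sqrt T(\bar Q_T-Q^*)-\frac1{\sqrt T}\sum_{s=1}^TA_sZ_s\Big\|_\infty=O\Big(\frac{\ln^3T}{\sqrt T}\Big). \tag{21}$$

Note that $HG=I+\Omega$. If $s/T\to e^{-x}$ with $x>0$, then $\Phi_{s,t}-\exp(-HG\ln(t/s))\to0$ uniformly over $s\le t\le T$. A Riemann sum then gives

$$A_sG\to f(x):=(I+\Omega)\int_0^xe^{-y\Omega}dy.$$

The bound on $\|A_s\|_\infty$ justifies dominated convergence and the Lindeberg condition. The limit is therefore normal, with covariance

$$\Sigma=\int_0^\infty e^{-x}f(x)\,\mathrm{Var}_Q\,f(x)^\top dx.$$

Let $\mathsf L$ and $\mathsf R$ be the commuting operators of left multiplication by $\Omega$ and right multiplication by $\Omega^\top$. Each $e^{-y\Omega}$ is a stochastic matrix, so the following integral converges absolutely. Splitting it along $y=y'$ gives

$$\Sigma=(1+\mathsf L)(1+\mathsf R)\int_0^\infty\!\!\int_0^\infty e^{-\max\{y,y'\}-y\mathsf L-y'\mathsf R}\,dy\,dy'\;\mathrm{Var}_Q=\big[1+(1+\mathsf L+\mathsf R)^{-1}\big]\mathrm{Var}_Q .$$

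This is the stated formula. Since $e^{-y\Omega}$ is stochastic, every diagonal entry of $e^{-y\Omega}\mathrm{Var}_Qe^{-y\Omega^\top}$ is at most $\nu^2$. Hence $\max_x\Sigma(x,x)\le2\nu^2$. If $D=1$, then $\Omega=0$ and equality holds.

The linear sum in (21) is bounded in $L^2$, so the expected norms converge as well. The Gaussian maximal inequality bounds their limit by $\sqrt{2\cdot2\nu^2\ln(2D)}=2\nu\sqrt{\ln(2D)}$. ∎
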